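\documentclass[12pt,fleqn,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,array}
\usepackage[english]{babel}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\examend}{\hfill $\diamond$}
\DeclareMathOperator{\load}{load}

\begin{document}

\title{Assignment games with approximately population monotonic allocation schemes are hard to recognize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether an assignment game has a population monotonic allocation scheme (PMAS) can be decided in polynomial time, from the coalitions of at most four players.
We prove that both features are lost once payoffs are allowed to fall by a factor $\alpha$, for any fixed rational $\alpha>1$.
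The existence of such an $\alpha$-PMAS is coNP-complete, and in $n$-player games it is NP-hard to distinguish factor $\alpha$ from factor $\alpha+c/\log n$, where $c>0$ depends on $\alpha$.
We also determine how much of the exact theory survives for fixed $\alpha$.
An $\alpha$-PMAS on the coalitions of at most $k$ players guarantees, in the worst case and for large $k$, exactly the factor $\alpha+\Theta(1/\log k)$ for the whole game.
The smallest gap above $\alpha$ that can be detected in polynomial time is $\Theta(1/\log\log n)$, unless 3-SAT formulas of length $N$ can be decided in time $2^{O(N^\theta)}$ for every $\theta>0$.
\end{abstract}

\section{Introduction}\label{intro}

The assignment games of \cite{ShapleyShubik1972} describe markets in which surplus is created by seller-buyer pairs. Each submarket has a nonempty core. It is much rarer that the surplus of all submarkets can be divided so that nobody ever loses from the arrival of new traders. \cite{Sprumont1990} called such a system of divisions a population monotonic allocation scheme (PMAS), and noted that a positive $2\times2$ submatrix of the surplus matrix already rules it out. \cite{Solymosi2022} found all matrices that allow a PMAS. His characterization is \emph{efficient}, as it can be checked in polynomial time. It is also \emph{local}, as every obstruction shows up among four players.

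Since few matrices pass this test, one would like a similar description of the markets in which the losses can be kept small. We call an efficient allocation scheme an $\alpha$-PMAS if every player keeps at least the fraction $1/\alpha$ of his payoff when his coalition grows. Let $\rho(A)$ be the least such $\alpha$ for the game with matrix $A$, and let $\rho_k(A)$ be the least $\alpha$ when only coalitions of at most $k$ players have to be served. We show that the characterization has neither an efficient (unless $\mathrm{P}=\mathrm{NP}$) nor a local counterpart for any rational $\alpha>1$, however close to $1$. We also measure the failure. With positive constants $c,C$ depending on $\alpha$, and with $n$ denoting the number of players, the results are these.
\begin{itemize}
\item For every $k\geq2$ there is a game with $\rho_k\leq\alpha$ and $\rho\geq\alpha+c/\ln k$. Conversely, for large $k$, $\rho_k\leq\alpha$ implies $\rho\leq\alpha+C/\ln k$ in every assignment game.
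\item Deciding whether $\rho\leq\alpha$ is coNP-complete. It is even NP-hard to distinguish $\rho\geq\alpha+c/\ln n$ from $\rho\leq\alpha$.
\item One can distinguish $\rho\geq\alpha+C/\ln\ln n$ from $\rho\leq\alpha$ in polynomial time. If 3-SAT has no algorithm of running time $2^{O(N^\theta)}$ for some $\theta>0$, then $C$ cannot be replaced by an arbitrarily small constant.
\end{itemize}
The algorithm also gives a polynomial time approximation scheme for $\rho$ on all assignment games.

Several relaxations of a PMAS have been studied in this setting. \cite{AbeLiu2019} ask for monotonicity along a single order of arrival, and \cite{IzquierdoMontesRafels2024} compare payoff vectors in the Lorenz order. The multiplicative relaxation is not ours. It is equivalent to the approximate budget balance of \cite{ImmorlicaMahdianMirrokni2008}, and in the form used here it appears in \citep{AbeColeGkatzelisHartline2020} for matching without transfers.

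The work closest to ours, besides \citep{Solymosi2022}, is that of \cite{XiaoFang2022} and \cite{ImmorlicaMahdianMirrokni2008}. The former settles the case $\alpha=1$ for matching games on arbitrary graphs, again by a polynomial test. The latter shows that no constant factor suffices for all matching games. We are not aware of an earlier hardness result or approximation scheme for the best factor of a \emph{given} assignment game. Bounding all schemes at once by averaging over a family of coalitions, as we do in Section~\ref{games}, is an idea of \cite{ImmorlicaMahdianMirrokni2008}. Our upper bounds use the shifting technique of \cite{Baker1994} and the round-or-cut use of the ellipsoid method, as in \citep{CarrEtAl2000}.

Section~\ref{prelims} reduces the problem to the division of the pairwise surpluses. Section~\ref{games} studies three special types of assignment games, from which Section~\ref{mainresult} derives the lower bounds. Section~\ref{upper} proves the matching upper bounds, and Section~\ref{conclusion} contains closing remarks.

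\section{Preliminaries}\label{prelims}

Let $A=[a_{ij}]_{i\in I,j\in J}$ be a nonnegative matrix, where the sets of row players $I$ and column players $J$ are disjoint and $n=|I|+|J|$. We view $A$ as a bipartite graph with an \emph{edge} $ij$ of \emph{weight} $a_{ij}=a_{ji}$ for each positive entry. In the induced \emph{assignment game}, the worth $w(S)$ of a coalition $S\subseteq I\cup J$ is the largest weight of a matching inside $S$. In computational statements all data are rational.

The game is superadditive. If $y\geq0$ and $y_i+y_j\geq a_{ij}$ for all edges inside $S$, then $w(S)\leq y(S):=\sum_{i\in S}y_i$. The core allocations of the subgame on $S$ are the vectors of this kind with $y(S)=w(S)$, and they always exist \citep{ShapleyShubik1972}. A \emph{star} is a coalition formed by a player and some of his neighbors. Its worth is the weight of its heaviest edge.

\begin{definition}\label{def:alphaPMAS}
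Let $\alpha\geq1$ and $k\geq2$. An \emph{$\alpha$-PMAS of order $k$} assigns payoffs $p^S_i$, $i\in S$, to each nonempty coalition $S$ with $|S|\leq k$ so that
\begin{enumerate}
\item $\sum_{i\in S}p^S_i=w(S)$;
\item $p^S_i\leq\alpha\, p^T_i$ whenever $i\in S\subseteq T$ and $|T|\leq k$.
\end{enumerate}
For $k\geq n$ we speak of an \emph{$\alpha$-PMAS}. The least $\alpha\geq1$ for which such a scheme exists is denoted by $\rho_k(A)$ and $\rho(A)$, respectively.
\end{definition}

A $1$-PMAS is a PMAS. The known answer in that case is the following.

\begin{theorem}[\citealp{Solymosi2022}]\label{theo:Solymosi}
Let $A$ have no zero row or column. Then $\rho(A)=1$ if and only if, up to permutations, $A$ is block-diagonal and each block is a single row, a single column, or $\Gamma$-shaped with dominant corner. The last term means that the positive entries of the block fill its first row and first column, and $a_{11}\geq a_{i1}+a_{1j}$ for all $i,j\neq1$.
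\end{theorem}

The proof of necessity uses only $2\times2$ submatrices, so $\rho_4(A)=1$ implies $\rho(A)=1$.

\cite{Solymosi2022} also observed that a PMAS is determined by its payoffs in the essential coalitions, which here are the single players and the edges. We need a version of this for $\alpha>1$. A \emph{split} $x$ divides the weight of each edge $ij$ into nonnegative \emph{shares} $x^{ij}_i+x^{ij}_j=a_{ij}$. The \emph{claim} of player $i$ in $S\ni i$ is his largest share on an edge inside $S$, or $0$ if he has no such edge. We write $F_x(S)$ for the sum of the claims in $S$. Looking at an optimal matching shows that $F_x(S)\geq w(S)$.

\begin{proposition}\label{prop:split}
An $\alpha$-PMAS of order $k$ exists if and only if some split $x$ satisfies
\begin{equation}\label{eq:feasible}
F_x(S)\leq\alpha\, w(S)
\end{equation}
for all coalitions $S$ with $|S|\leq k$.
\end{proposition}
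\begin{proof}
Payoffs in an $\alpha$-PMAS are nonnegative, because single players get $0$. So the payoffs in the two-player coalitions define a split. The claim of $i$ in $S$ is then at most $\alpha p^S_i$, and summation gives \eqref{eq:feasible}.

Conversely, let $f^S_i$ be the claim of $i$ in $S$ under $x$. Put $p^S_i=f^S_i\,w(S)/F_x(S)$, or $p^S_i=0$ if $w(S)=0$. These payoffs add up to $w(S)$, and $f^S_i/\alpha\leq p^S_i\leq f^S_i$. For $S\subseteq T$ we get $p^S_i\leq f^S_i\leq f^T_i\leq\alpha p^T_i$.
\end{proof}

The splits form a compact set, so the minima in Definition~\ref{def:alphaPMAS} are attained. No claim in $S$ exceeds $w(S)$, so $\rho(A)\leq n$. A split is a short description of a scheme, since each $p^S$ above can be computed from it in polynomial time.

\begin{example}\label{exam:corner}
Let $b\geq1$ and consider the $\Gamma$-shaped matrix
$$
\begin{array}{c|cc|}
 & 3 & 4\\ \hline
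1 & 1 & b\\
2 & b & 0\\ \hline
\end{array}\;,
$$
whose corner is not dominant. The stars $\{1,3,4\}$ and $\{1,2,3\}$ are both worth $b$. Under any split their total claims are at least $b+x^{13}_3$ and $b+x^{13}_1$, so one of them is at least $b+1/2$. If we halve the corner and give the other two edges entirely to players $1$ and $3$, both totals equal $b+1/2$, and $F_x=w$ on all other coalitions. Hence $\rho=1+1/(2b)$.
\examend
\end{example}

Our hardness proof starts from three-dimensional matching. An \emph{instance} is a list of $m$ triples from a product of three disjoint sets, and $\nu$ is the largest number of pairwise disjoint triples in it. The following statement results from \citep{Kann1991} and the PCP theorem \citep{AroraEtAl1998}; see also \citep{Petrank1994}.

\begin{theorem}\label{theo:3DM}
There are constants $D$ and $\gamma>0$ and a polynomial time algorithm with the following property. Given a 3-SAT formula, it produces an integer $\nu_0$ and an instance in which each element lies in at most $D$ triples, such that $\nu\geq\nu_0$ if the formula is satisfiable and $\nu\leq\nu_0-\gamma m$ otherwise.
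\end{theorem}

\section{Three types of assignment games}\label{games}

In this section and the next, $\alpha>1$ is a fixed rational number. All constants, including those hidden in $O(\cdot)$, depend only on $\alpha$ and the absolute constants of Theorem~\ref{theo:3DM}. Each game we build comes with a \emph{prescribed split} $z$, and
$$
\sigma(S)=\alpha\, w(S)-F_z(S)
$$
is called the \emph{slack} of coalition $S$.

\subsection{Assignment games with prescribed loads}

In Example~\ref{exam:corner}, a heavy pendant edge limits what a player can concede to his other neighbors. We use this to make every good split resemble the prescribed one. The \emph{load} of player $v$ is $\load_x(v)=\sum_j x^{vj}_j$, the sum running over his neighbors. Let $t_v$ be the total weight of the edges at $v$.

\begin{proposition}\label{prop:loads}
Let $A$ have no zero row or column, and let $z$ be a split of $A$. By adding $O(1)$ new players for each old one, we can extend $A$ to a matrix $\widehat A$ with the following properties.
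\begin{enumerate}
\item For each $k\geq2$: if $\sigma(S)\geq0$ for all coalitions of at most $k$ old players, then $\rho_k(\widehat A)\leq\alpha$.
\item If $\rho(\widehat A)\leq\alpha+\varepsilon$ with $\varepsilon\geq0$, then $A$ has a split $x$ such that $F_x(S)\leq(\alpha+\varepsilon)w(S)$ for all old coalitions $S$, and
$$
\load_x(v)\leq\load_z(v)+C_0\,\varepsilon\, t_v
$$
for all old players $v$, where $C_0$ is a constant.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $d=\lceil2\alpha-2\rceil\geq1$ and $\eta=\alpha-(d+1)/2$, so that $0<\eta\leq1/2$. For each old player $v$ form a \emph{block}, a complete bipartite graph $K_{d,d}$ on $v$ and $2d-1$ new players. Its edges have weight $W_v=t_v/\eta$. Join each member $u$ of the block to a further new player $u'$ by an edge of weight
$$
b_u=\frac{dW_v/2}{\alpha-1}\quad(u\neq v),\qquad\qquad b_v=\frac{dW_v/2+\load_z(v)}{\alpha-1}.
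$$
Here and below, $t_v$ and $\load(v)$ refer to the old edges only. Since $b_u\geq W_v\geq t_v$, the edge $uu'$ is a heaviest edge at $u$. Extend $z$ by halving the block edges and giving $uu'$ entirely to $u$. The shares that $u$ concedes to all his neighbors then add up to $(\alpha-1)b_u$.

To prove Claim 1, we reduce any coalition $S$ to a subset of old players without increasing its slack.

First, as long as $S$ contains a pair $u,u'$, remove it. The worth falls by at least $b_u$. The total claim falls by at most $b_u$ on account of $u$, and by at most $(\alpha-1)b_u$ on account of his neighbors. So the slack does not increase.

Next, suppose that $S$ contains $r\geq1$ players from one side of the block of $v$ and $r'\geq r$ from the other. Remove these players. The worth falls by at least $rW_v$. The old edges at $v$ account for at most $t_v$ of the total claim, so that total falls by at most
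$$
\frac{r+r'}{2}W_v+t_v\leq r\,\frac{d+1}{2}W_v+\eta W_v\leq\alpha rW_v .
$$
Once this has been done for all blocks, the remaining new players are isolated and can be removed without effect. Claim 1 now follows from Proposition~\ref{prop:split}.

For Claim 2, take a split $x$ of $\widehat A$ with $F_x\leq(\alpha+\varepsilon)w$. The star formed by a block member $u$ and all his neighbors is worth $b_u$, and the claims of $u$ and $u'$ in it add up to at least $b_u$. Hence $u$ concedes at most $(\alpha-1+\varepsilon)b_u$ to his neighbors other than $u'$. Sum this over the block of $v$. Both shares of each block edge are counted, so
$$
d^2W_v+\load_x(v)\leq(\alpha-1+\varepsilon)\sum_u b_u=d^2W_v+\load_z(v)+\varepsilon\sum_u b_u .
$$
Finally, $\sum_ub_u\leq C_0t_v$ with $C_0=(d^2/\eta+1)/(\alpha-1)$. The restriction of $x$ to $A$ is the required split.
\end{proof}

\subsection{Assignment games on a tree}

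We now build a tree whose grand coalition has zero slack, and in which each defect at the bottom level leaves one unit of slack at the top. Put
$$
\lambda=\frac{\alpha}{\alpha-1},\qquad B=\lceil2\lambda\rceil\geq3,\qquad q=\lceil\alpha\rceil .
$$
Fix an integer $K\geq3$ such that $G:=\lambda^K/\alpha\geq B\lambda^2$, and let
$$
Y=4\lambda G,\qquad \beta=Y+1+\frac{G-1}{B},\qquad R=\alpha Y-\beta .
$$
From $1-1/\lambda=1/\alpha$ we get
\begin{equation}\label{eq:geometric}
1+\sum_{i=1}^{j}\frac{\lambda^i}{\alpha}=\lambda^j\qquad(j\geq1).
\end{equation}
Since $(\alpha-1)Y=4\alpha G$ and $\alpha/B\leq(\alpha-1)/2$, we also have
\begin{equation}\label{eq:constants}
Y+1\leq\beta\leq Y+G,\qquad(\alpha-1)\beta\geq\alpha G,\qquad R-\frac{\alpha Y}{B}\geq2\alpha G-G\geq1 .
\end{equation}

The rooted trees $T_0,T_1,\ldots$ contain three kinds of players: \emph{brokers}, \emph{hubs} and \emph{clients}. The root of $T_\ell$ is a broker of \emph{level} $\ell$. A player of level $\ell$ has \emph{scale} $s=B^\ell$. Clients have no children and have the level of their parent. The table lists the children of a broker or hub of level $\ell$, together with the prescribed split.
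$$
\setlength{\extrarowheight}{3pt}
\begin{array}{|l|l||c|c|}
\hline
\text{parent} & \text{children} & \text{edge weight} & \text{child's share}\\
\hline\hline
\text{broker} & \text{clients } i=1,\ldots,K & s\lambda^i/\alpha & s\lambda^i/\alpha\\
 & \text{one extra client, if }\ell=0 & 1 & 1\\
 & \text{one hub of level }\ell\text{, if }\ell\geq1 & \beta s & \beta s\\
\hline
\text{hub} & B\text{ brokers of level }\ell-1 & (Y+G/B)s & s/B\\
 & q\text{ clients} & Ys & Rs/q\\
\hline
\end{array}
$$
This is a split because $0<R/q\leq Y$. On the edges to his children, a broker has share $0$ and a hub has share at most $(\beta-1)s$.

Define $y_v=Gs$ for a broker, $y_v=Ys$ for a hub, and $y_v=0$ for a client. By \eqref{eq:constants}, $y_i+y_j\geq a_{ij}$ on every edge. The children of a level-$0$ broker have shares totalling $\alpha G$, by \eqref{eq:geometric}. The children of a higher broker and those of his hub have shares totalling $(\alpha G-1)s+\beta s+s+Rs=\alpha(G+Y)s$. Therefore
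\begin{equation}\label{eq:tight}
\text{the children's shares on all edges of $T_\ell$ add up to }\alpha\, y(T_\ell).
\end{equation}

Clients $K$, $K-1$ and $K-2$ of a level-$0$ broker are called his first, second and third \emph{port}. Their edges have weights $G,G/\lambda,G/\lambda^2\geq1$. The broker is \emph{complete} in $S$ if he and his three ports belong to $S$.

Let $S$ be a connected coalition in the tree, with top player $v$. Put $M(S)=w(S)-w(S\setminus\{v\})$. For a child $j\in S$ of $v$, let $S_j$ be the part of $S$ in the subtree of $j$. Then
\begin{equation}\label{eq:recursion}
w(S)=M(S)+\sum_jw(S_j),\qquad M(S)=\max\Big\{0,\ \max_j\big(a_{vj}-M(S_j)\big)\Big\}.
\end{equation}
In particular, if $v$ has scale $s$, then $M(S)\leq\beta s$ for a broker and $M(S)\leq(Y+G/B)s$ for a hub. In both cases the subtree of $v$ contains $s$ brokers of level $0$. Let $u(S)\leq s$ be the number of them that are not complete in $S$.

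If $v$ is a broker, we call $S$ \emph{exceptional} when $S=\{v\}$, or when $v$ has level $0$ and his first port is not in $S$. An exceptional coalition has $M(S)\leq Gs/\lambda$.

\begin{proposition}\label{prop:tree}
Every connected coalition $S$ in $T_\ell$ has $\sigma(S)\geq0$. If its top player is a broker and $S$ is not exceptional, then $\sigma(S)\geq u(S)$.
\end{proposition}
\begin{proof}
Single players have slack $0$, so let $|S|\geq2$. Let $v$ be the top player and $s$ his scale. If $v$ is a hub, let $F^-(S)$ be the total claim in $S$ of the players other than $v$. In that case we prove
\begin{equation}\label{eq:hub}
\tau(S):=\alpha w(S)-F^-(S)-(\beta-1)s\geq u(S).
\end{equation}
This suffices, since the hub claims at most $(\beta-1)s$ and so $\sigma(S)\geq\tau(S)$. We use induction from the bottom of the tree, and write $M=M(S)$.
\medskip

\textbf{Case 1:} $v$ is a broker of level $0$. If his only client in $S$ is the extra one, then $\sigma(S)=\alpha-1$. Otherwise let $j$ be the largest index of a client in $S$. By \eqref{eq:geometric}, $F_z(S)\leq\lambda^j\leq\alpha w(S)$. If $j=K$ and a port is missing, the first inequality holds with a margin of at least $1=u(S)$.
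\medskip

\textbf{Case 2:} $v$ is a hub. Let $U$ be the set of his broker children in $S$, and $q'$ the number of his clients in $S$. We have $F^-(S)=\sum_{j\in U}F_z(S_j)+|U|s/B+q'Rs/q$. Using \eqref{eq:recursion} and $\alpha Y=R+\beta$, we obtain
$$
\tau(S)=\alpha(M-Ys)+\Big(1-\frac{q'}{q}\Big)Rs+\big(B-|U|\big)\frac{s}{B}+\sum_{j\in U}\sigma(S_j).
$$
All terms after the first are nonnegative. There are three possibilities.
\begin{itemize}
\item If $q'=0$, then $U\neq\emptyset$, so $M\geq(Y+G/B)s-\beta s/B\geq Ys-Ys/B$. By \eqref{eq:constants}, $\tau(S)\geq(R-\alpha Y/B)s\geq s$.
\item If $S_j$ is exceptional for some $j\in U$, then $M\geq(Y+G/B)s-Gs/(B\lambda)=Ys+Gs/(\alpha B)$. Thus $\tau(S)\geq Gs/B\geq s$.
\item Otherwise $M\geq Ys$, because a client is present, and $\sigma(S_j)\geq u(S_j)$ for all $j\in U$. Thus $\tau(S)\geq(B-|U|)s/B+\sum_{j\in U}u(S_j)=u(S)$.
\end{itemize}
Each time \eqref{eq:hub} follows.
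\medskip

\textbf{Case 3:} $v$ is a broker of level at least $1$. Let $g$ be his hub, and let $P$ be the total share of his clients in $S$. We first show that
$$
\alpha M-P\geq s .
$$
If $S$ contains a client of $v$, and $j$ is the largest index of one, then $\alpha M\geq s\lambda^j$ and $P\leq s(\lambda^j-1)$. If not, then $P=0$ and $g\in S$, so $M\geq\beta s-(Y+G/B)s=(1-1/B)s\geq s/\alpha$.

If $g\notin S$, then $\sigma(S)=\alpha M-P\geq s$. If $g\in S$, the claim of $g$ is $\beta s$. For $S_g\neq\{g\}$ this gives
$$
\sigma(S)=\alpha M-P-s+\tau(S_g)\geq u(S_g)=u(S).
$$
For $S_g=\{g\}$ we have $M\geq\beta s$ and $P\leq(\alpha G-1)s$, so $\sigma(S)=\alpha M-P-\beta s\geq s$ by \eqref{eq:constants}.
\end{proof}

\subsection{Assignment games on overlapping trees}

In a tree the loads determine the split. However, the errors allowed by Proposition~\ref{prop:loads} could add up from level to level. To prevent this we give each hub two parents, so that the error can be halved at every level.

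Let $h\geq1$ and $m=B^h$. Take an instance of three-dimensional matching with $m$ triples and at most $D$ occurrences of each element, and an integer $\Delta$ with $1\leq\Delta\leq m$. Let $T$ be the tree $T_h$ with one more client at the root. His edge, the \emph{bonus edge}, has weight $\Delta$ and is given entirely to him. Take a copy $T^\omega$ of $T$ for each $\omega\in\{0,1\}^h$, and make the following identifications.
\begin{enumerate}
\item The copies in $T^\omega$ and $T^{\omega'}$ of a level-$\ell$ broker are identified if $\omega$ and $\omega'$ agree in their first $\ell$ bits. The same rule applies to each of his clients.
\item The copies of a level-$\ell$ hub are identified if $\omega$ and $\omega'$ agree in their first $\ell-1$ bits. The same rule applies to each of his clients.
\item There are now exactly $m$ brokers of level $0$, and we label them by the triples. For $i=1,2,3$, the $i$th ports of two of them are identified if their triples have the same $i$th element.
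\end{enumerate}
Edges with the same ends are identified as well, and they keep their weights and prescribed shares. The resulting graph is bipartite, with the brokers and the clients of hubs on one side. Each hub has two parents, each port has at most $D$, and every other player has at most one. All degrees are $O(1)$. The number of players is at least $m$ and, since $B\geq3$, at most $O(\sum_\ell2^\ell B^{h-\ell})=O(m)$.

Let $A$ be the matrix of this graph, and $\widehat A$ its extension from Proposition~\ref{prop:loads}.

\begin{proposition}\label{prop:network}
There is a constant $c_0>0$ for which the following statements hold.
\begin{enumerate}
\item If $k\geq2$ and $\Delta\leq m-\min\{\nu,k\}$, then $\rho_k(\widehat A)\leq\alpha$.
\item If $\Delta>m-\nu$, then $\displaystyle\rho(\widehat A)\geq\alpha+c_0\,\frac{\Delta-m+\nu}{mh}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For Claim 1, it is enough to show that $\sigma(S)\geq0$ for each coalition $S$ of $A$ with $|S|\leq k$. If a member of $S$ has several parents in $S$, keep the edge to one of them and discard the others. This member is a hub or a port. So a discarded edge gives nothing to the parent, and gives the child the same share as the edge we keep. No claim changes.

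The remaining edges form a forest. Each component, with its weights and shares, is a copy of a connected coalition $Q$ of $T$, where a port is placed under the parent he kept. Matchings of the components combine to a matching in $S$. Hence $\sigma(S)\geq\sum_Q\sigma(Q)$, with the slacks on the right computed in $T$.

If $Q$ does not contain the bonus edge, then $\sigma(Q)\geq0$ by Proposition~\ref{prop:tree}. If $Q$ consists of that edge alone, then $\sigma(Q)=(\alpha-1)\Delta$. Otherwise, removing the bonus client leaves a non-exceptional coalition $Q'$ whose top player is the root, so $\sigma(Q)\geq\sigma(Q')-\Delta\geq u(Q')-\Delta$. The complete brokers of $Q'$ have pairwise disjoint triples, because each port kept only one parent. Thus there are at most $\min\{\nu,k\}$ of them, and $u(Q')\geq\Delta$.
\medskip

For Claim 2, put $\varepsilon=\max\{\rho(\widehat A)-\alpha,0\}$, and let $x$ be the split of $A$ given by Proposition~\ref{prop:loads}. For an edge $e$, let $\xi_e$ be the child's share under $z$ minus the child's share under $x$. We direct each edge from parent to child. A player $v$ of scale $s$ has $t_v=O(s)$, so
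$$
\sum_{e\text{ enters }v}\xi_e-\sum_{e\text{ leaves }v}\xi_e=\load_x(v)-\load_z(v)\leq O(\varepsilon s).
$$
It follows that $\xi_e\leq O(\varepsilon s)$ for each edge entering a client. (Several edges may enter a port, but all of them have $\xi_e\geq0$, since $z$ gives the port the whole weight.) We can therefore absorb the edges to clients in the error term. For a suitable constant $C_1$, every broker or hub $v$ of scale $s$ satisfies
\begin{equation}\label{eq:flow}
\sum_{e\text{ enters }v}\xi_e\ \leq\sum_{\substack{e\text{ leads from }v\\ \text{to a broker or hub}}}\xi_e\ +\ C_1\varepsilon s .
\end{equation}

Let $\Phi_\ell$, for $0\leq\ell<h$, be the sum of $\xi_e$ over the edges of $T^\omega$ that enter level-$\ell$ brokers. Let $\Psi_\ell$, for $1\leq\ell\leq h$, be the same sum for level-$\ell$ hubs. Both depend only on the first $\ell$ bits of $\omega$. Put $E=C_1\varepsilon m$. Summing \eqref{eq:flow} over the brokers, or over the hubs, of one level of $T^\omega$ gives $\Phi_0\leq E$ and, for $\ell\geq1$,
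\begin{align*}
&\Psi_\ell(\omega_1\ldots\omega_{\ell-1}0)+\Psi_\ell(\omega_1\ldots\omega_{\ell-1}1)\leq\Phi_{\ell-1}(\omega_1\ldots\omega_{\ell-1})+E,\\
&\Phi_\ell(\omega_1\ldots\omega_\ell)\leq\Psi_\ell(\omega_1\ldots\omega_\ell)+E\qquad(\ell<h).
\end{align*}
Choose $\omega_1,\omega_2,\ldots$ in turn, each time taking the bit with the smaller $\Psi_\ell$. By induction, $\Psi_\ell\leq2E$ and $\Phi_\ell\leq3E$ for all $\ell$.

Fix $\nu$ pairwise disjoint triples. From the tree $T^\omega$ delete the other $m-\nu$ brokers of level $0$, together with their clients. No two players of the remaining tree $Q$ are identified in $A$, so they form a coalition $S$ of $A$. Each deletion lowers $y$ by $G$ and the sum of the children's shares by $\alpha G+1$. So by \eqref{eq:tight}, the children's shares under $z$ on the edges of $Q$ add up to $\alpha y(S)+\Delta-(m-\nu)$.

The sum of $\xi_e$ over the edges of $Q$ is at most $O(\varepsilon m)$ per level. For edges entering clients or level-$0$ brokers this follows from the bounds on single edges. The other edges are all present in $Q$, and are covered by the bounds on $\Phi_\ell$ and $\Psi_\ell$. Under $x$, each non-root member of $S$ claims at least his share on the edge from his parent in $Q$. Moreover $w(S)\leq y(S)$, since $y_i+y_j\geq a_{ij}$ on all edges of $A$, including the bonus edges. Therefore
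$$
\alpha y(S)+\Delta-m+\nu-O(\varepsilon mh)\leq F_x(S)\leq(\alpha+\varepsilon)\,y(S).
$$
As $y(S)\leq(G+Y)m(h+1)$, we conclude that $\Delta-m+\nu\leq O(\varepsilon mh)$. The left side is positive, so $\varepsilon=\rho(\widehat A)-\alpha$, and Claim 2 follows.
\end{proof}

\section{The main lower bounds}\label{mainresult}

Two choices of the triples in Proposition~\ref{prop:network} show that neither the locality nor the efficiency of Theorem~\ref{theo:Solymosi} extends beyond $\alpha=1$.

\begin{theorem}\label{theo:lower}
For every rational $\alpha>1$ there is $c>0$ such that the following statements hold.
\begin{enumerate}
\item For every $k\geq2$ there is an assignment game with $O(k)$ players for which $\rho_k\leq\alpha$ and $\rho\geq\alpha+c/\ln k$.
\item It is NP-hard to distinguish the $n$-player assignment games with $\rho\geq\alpha+c/\ln n$ from those with $\rho\leq\alpha$.
\item It is coNP-complete to decide whether an assignment game has an $\alpha$-PMAS.
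\end{enumerate}
All three statements hold already for integer matrices with entries $O(n)$ and with $O(1)$ positive entries in each row and column.
\end{theorem}
\begin{proof}
The matrix $\widehat A$ of Proposition~\ref{prop:network} can be built in time polynomial in $m$. It has $\Theta(m)$ players and bounded degrees. Its entries are $O(m)$, and they have a common denominator depending only on $\alpha$. Scaling a matrix changes neither $\rho$ nor $\rho_k$. This takes care of the last sentence of the theorem.
\medskip

1.\quad Let $m=B^h$ be the least power of $B$ with $m\geq2k$. Take $m$ pairwise disjoint triples and $\Delta=m-k$. Then $\nu=m$, and Proposition~\ref{prop:network} gives $\rho_k(\widehat A)\leq\alpha$ and $\rho(\widehat A)\geq\alpha+c_0/(2h)$. Here $m=O(k)$ and $h=O(\ln k)$.
\medskip

2.\quad Apply Theorem~\ref{theo:3DM} to a formula. We may assume that $\gamma m\leq\nu_0\leq m$, since otherwise its satisfiability is already decided. Add disjoint triples on new elements until $m=B^h$ for some $h\geq1$, and increase $\nu_0$ by their number. All stated properties persist with $\gamma/B$ in place of $\gamma$, and we rename this constant $\gamma$. Put $\Delta=m-\nu_0+\lceil\gamma m\rceil$, so that $1\leq\Delta\leq m$.

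If the formula is unsatisfiable, then $\nu\leq\nu_0-\lceil\gamma m\rceil$, that is, $\Delta\leq m-\nu$. Hence $\rho(\widehat A)\leq\alpha$. If it is satisfiable, then $\Delta-m+\nu\geq\gamma m$. Hence $\rho(\widehat A)\geq\alpha+c_0\gamma/h$, where $h=O(\ln n)$.
\medskip

3.\quad The reduction just given proves coNP-hardness. For membership in coNP, note that the splits form a box whose dimension is the number $r$ of edges. Condition \eqref{eq:feasible} is a finite family of linear inequalities, one for each way of selecting an edge inside $S$ at every non-isolated member of $S$. If no split satisfies all of them for all $S$, then by Helly's theorem at most $r+1$ of them already have no common solution in the box. Such a list can be verified in polynomial time, by solving the assignment problems for its right-hand sides and then one linear program.
\end{proof}

\section{Matching upper bounds}\label{upper}

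We show that the gap $1/\ln k$ in Theorem~\ref{theo:lower} has the right order. A split that works for certain small coalitions can be rounded to one that nearly works for all coalitions.

Let $\alpha\geq1$ and $0<\delta\leq1/4$. Put
$$
H=\frac{2\,(3+\ln(2\alpha))}{\delta},\qquad r=\Big\lceil\frac{2\alpha}{\delta}\Big\rceil,
$$
and let $k\geq\exp(2H)$ be an integer. In particular, $k\geq r+1$ and $k\geq2/\delta$.

Given a split $x$, draw an \emph{arc} $i\to j$ whenever $x^{ij}_j>\delta a_{ij}$. This arc has weight $a_{ij}$ and share $x^{ij}_j$. List the arcs leaving each player by nonincreasing weight. The \emph{test coalitions} of $x$ are of two types.
\begin{itemize}
\item[(a)] A player together with the heads of at most $r$ consecutive arcs of his list.
\item[(b)] A coalition $Q$ with $|Q|\leq k$ such that, for some edge weight $t$, all of $Q$ can be reached from one member along arcs inside $Q$ with weights in $[\delta t/(2k),\,t]$.
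\end{itemize}
All test coalitions have at most $k$ members. The \emph{rounding} $x'$ of $x$ is given by
$$
(x')^{ij}_j=\min\Big\{a_{ij},\ \frac{\max\{x^{ij}_j-\delta a_{ij},\,0\}}{1-2\delta}\Big\}.
$$
It is again a split. Indeed, if one share of an edge is at most $\delta a_{ij}$, the new shares are $0$ and $a_{ij}$, and otherwise neither truncation is active.

\begin{lemma}\label{lemma:rounding}
\begin{enumerate}
\item If $x$ satisfies \eqref{eq:feasible} for its test coalitions of type (a), then it has at most $n^3k^{3k}$ test coalitions of type (b). They can be listed in time $k^{O(k)}$ times a polynomial.
\item If $x$ satisfies \eqref{eq:feasible} for all its test coalitions, then $F_{x'}(S)\leq(1+4\delta)\,\alpha\,w(S)$ for every coalition $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a player $i$ and a number $t>0$. Cut the part of his list with weights at most $t$ into consecutive groups of $r$ arcs, the last possibly shorter. Let $t_1\geq t_2\geq\cdots$ be the largest weights in the groups. By the tests of type (a), the shares in group $g$ add up to at most $\alpha t_g$. If there is a next group, they also add up to at least $r\delta t_{g+1}\geq2\alpha t_{g+1}$. Hence $t_{g+1}\leq t_g/2$, and
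\begin{equation}\label{eq:star}
\text{the arcs of weight at most $t$ leaving $i$ have total share at most }2\alpha t .
\end{equation}
The halving also shows that at most $r(1+\log_2(2k/\delta))\leq k^2$ arcs with weights in $[\delta t/(2k),t]$ leave $i$. A coalition of type (b) is obtained by choosing $t$ and a first member, in at most $n^3$ ways, and then adding fewer than $k$ members, each in at most $k^3$ ways. This proves Claim 1.
\medskip

For Claim 2, fix $S$. Each $j\in S$ with a positive claim under $x'$ selects an edge $ij$ inside $S$ that attains this claim. Then $i\to j$ is an arc. Denote its weight by $a_j$ and its share under $x$ by $x_j\leq a_j$, and put $\Lambda=\sum_ja_j$. We have
$$
(1-2\delta)F_{x'}(S)\leq\sum_jx_j-\delta\Lambda .
$$
We will delete selected arcs of total share at most $\delta\Lambda$, so that each remaining component $Q$ with at least one arc is a test coalition. By superadditivity, it then follows that
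$$
(1-2\delta)F_{x'}(S)\leq\sum_QF_x(Q)\leq\alpha\sum_Qw(Q)\leq\alpha\,w(S).
$$
This proves Claim 2, because $1/(1-2\delta)\leq1+4\delta$.

At most one selected arc enters each player. So each component is an out-tree, or a directed cycle (possibly of length two) with out-trees attached. We delete arcs in three steps.
\medskip

\textbf{Step 1.} From each cycle with more than $H$ arcs, delete an arc of smallest share. This costs at most $\Lambda/H$.
\medskip

\textbf{Step 2.} Let $P_i$ be the total share of the originally selected arcs leaving $i$. Give the selected arc $i\to j$ the length $L_j=1+\ln(P_i/x_j)$. The depth of a player is his distance from the root or the cycle of his current component. Choose $\zeta$ uniformly from $[0,H)$, and partition the real line into the intervals $[\zeta+gH,\zeta+(g+1)H)$, $g\in\mathbb Z$. Delete every arc whose ends have depths in different intervals. The arc entering $j$ is deleted with probability at most $L_j/H$, and the remaining cycles stay intact.

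Each component now consists of one top player or a cycle of at most $H$ players, together with players at distance less than $H$ below them. The numbers $\exp(-L_j)$ on the arcs leaving a player add up to at most $\exp(-1)<1/2$. So the sum of $\exp(-\text{distance})$ over a player and the out-tree below him is less than $2$. Thus each component has at most $2H\exp(H)\leq k$ players.

To bound the cost, order the selected arcs leaving $i$ by nondecreasing weight. Let $X_j$ be the sum of their shares up to and including the arc $i\to j$. By \eqref{eq:star}, $X_j\leq2\alpha a_j$. Summing over these arcs,
\begin{align*}
\sum_jx_j\ln\frac{P_i}{a_j}&\leq P_i\ln(2\alpha)+\sum_jx_j\ln\frac{P_i}{X_j}\\
&\leq P_i\ln(2\alpha)+\int_0^{P_i}\ln\frac{P_i}{X}\,dX=P_i\,(1+\ln(2\alpha)).
\end{align*}
Also, $x_j(1+\ln(a_j/x_j))\leq a_j$. Adding the two estimates and summing over all $i$ gives $\sum_jx_jL_j\leq(2+\ln(2\alpha))\Lambda$. So for some $\zeta$, Steps 1 and 2 together cost at most $(3+\ln(2\alpha))\Lambda/H=\delta\Lambda/2$.
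\medskip

\textbf{Step 3.} In each component with an arc, let $t$ be the largest arc weight, and delete the arcs of weight below $\delta t/(2k)$. A component has at most $k$ arcs, so it loses at most $\delta t/2$. The total cost is at most $\delta\Lambda/2$. Every remaining component with an arc is now a test coalition of type (b).
\end{proof}

\begin{theorem}\label{theo:upper}
Let $\alpha\geq1$ and $\kappa=16\,(3+\ln(2\alpha))$.
\begin{enumerate}
\item If $\rho_k(A)\leq\alpha$ and $\ln k\geq\kappa$, then $\rho(A)\leq\alpha\,(1+\kappa/\ln k)$.
\item There is an algorithm that, given $A$, $\alpha$ and $0<\varepsilon\leq1$, either correctly reports that $\rho(A)>\alpha$, or finds a split describing a $(1+\varepsilon)\alpha$-PMAS. Its running time is a polynomial in the input length times
$$
2^{(2\bar\alpha)^{O(1/\varepsilon)}},\qquad\text{where }\bar\alpha=\min\{\alpha,16/\varepsilon^2\}
$$
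and the hidden constant is absolute. In particular, $\rho$ has a polynomial time approximation scheme on the class of all assignment games.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim 1 follows from Proposition~\ref{prop:split} and Lemma~\ref{lemma:rounding} with $\delta=\kappa/(4\ln k)$, for which $\exp(2H)=k$.

For Claim 2, put $\delta=\varepsilon/4$. Suppose first that $\alpha\leq\delta^{-2}$. Choose an integer $k\geq\exp(2H)$ of size $(2\alpha)^{O(1/\varepsilon)}$. Let $\mathcal X$ be the polytope of splits satisfying \eqref{eq:feasible} for all $|S|\leq k$. It is described by linear inequalities of polynomial encoding length. For such a polytope, the ellipsoid method finds a point or proves emptiness in polynomial time, with polynomially many calls to a separation oracle \citep[Section~6.4]{GrotschelLovaszSchrijver1988}.

We answer a call at $x$ by checking that $x$ is a split, then checking its test coalitions of type (a), and then those of type (b). A failed check yields a violated inequality of $\mathcal X$. If all checks succeed, or if the method finds a point of $\mathcal X$, we stop and return the rounding of that point. It has the required factor by Lemma~\ref{lemma:rounding}. Otherwise all answers were valid separations and $\mathcal X$ is empty, so $\rho(A)\geq\rho_k(A)>\alpha$. The running time is $k^{O(k)}$ times a polynomial.

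Now suppose that $\alpha>\delta^{-2}$. By linear programming, look for a split $x$ with
$$
\sum_{j:\ 0<a_{ij}\leq t}x^{ij}_j\leq\alpha t\qquad\text{for all players $i$ and all edge weights $t$.}
$$
These inequalities follow from \eqref{eq:feasible} for stars, so $\rho(A)>\alpha$ if there is no solution. A solution satisfies them for every $t\geq0$. Take any $S$ and a core allocation $y$ of the subgame on $S$, and let the claim of $j$ be attained on the edge $ij$. If $y_j\geq\delta a_{ij}$, this claim is at most $y_j/\delta$. Otherwise $a_{ij}\leq y_i/(1-\delta)$, and all such claims with the same $i$ add up to at most $\alpha y_i/(1-\delta)$. Therefore
$$
F_x(S)\leq\Big(\frac1\delta+\frac{\alpha}{1-\delta}\Big)w(S)\leq\Big(\delta+\frac1{1-\delta}\Big)\alpha\,w(S)\leq(1+\varepsilon)\,\alpha\,w(S).
$$

Finally, run the algorithm for $\alpha=1,\,1+\varepsilon,\,(1+\varepsilon)^2,\ldots$ until it returns a split. This happens at the latest when $\alpha\geq n$, and the factor obtained is at most $(1+\varepsilon)^2\rho(A)$.
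\end{proof}

The running time is doubly exponential in $1/\varepsilon$. Because the gap in Theorem~\ref{theo:lower} is as large as $c/\ln n$, this dependence is unavoidable under a weak complexity assumption.

\begin{theorem}\label{theo:threshold}
Fix a rational $\alpha>1$, and consider assignment games with $n\geq3$ players.
\begin{enumerate}
\item For some $C>0$, the games with $\rho\geq\alpha+C/\ln\ln n$ can be distinguished from those with $\rho\leq\alpha$ in polynomial time.
\item Suppose that, for some $\theta>0$, 3-SAT formulas of length $N$ cannot be decided in time $2^{O(N^\theta)}$. Then there is $c>0$ such that no polynomial time algorithm distinguishes $\rho\geq\alpha+c/\ln\ln n$ from $\rho\leq\alpha$. Moreover, no algorithm distinguishes $\rho\geq\alpha+\varepsilon$ from $\rho\leq\alpha$, for all given $\varepsilon>0$, in time $2^{2^{c/\varepsilon}}$ times a fixed polynomial.
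\end{enumerate}
\end{theorem}
\begin{proof}
For fixed $\alpha$, the factor in the running time of Theorem~\ref{theo:upper} is at most $2^{2^{C_2/\varepsilon}}$ for some constant $C_2$. This is at most $n$ for a rational $\varepsilon$ between $C_2/\ln\ln n$ and $2C_2/\ln\ln n$. For the finitely many $n$ with $2C_2/\ln\ln n>1$, we solve the system \eqref{eq:feasible} directly. Claim 1 follows with $C=3\alpha C_2$.

For Claim 2 we may take $\theta$ rational and $N$ large. The reduction in Theorem~\ref{theo:lower} turns a formula of length $N$ into a game of size polynomial in $N$, with a gap of at least $c_1/\ln N$ for some $c_1>0$. Put $c=c_1\theta/2$.

Add zero rows until there are $n=2^{\lceil N^\theta\rceil}$ players. This does not change $\rho$. We have $\ln\ln n\geq(\theta/2)\ln N$, so the gap is at least $c/\ln\ln n$. A polynomial time algorithm for this gap would decide the formula in time $2^{O(N^\theta)}$.

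For the last statement, use the game without the added rows and a rational $\varepsilon$ between $c_1/(2\ln N)$ and $c_1/\ln N$. Then $2^{c/\varepsilon}\leq N^\theta$, and we reach the same contradiction.
\end{proof}

\section{Conclusion}\label{conclusion}

The characterization of the assignment games with a PMAS depends on monotonicity being exact. For $\alpha=1$, coalitions of four players and a polynomial test decide the question. For every rational $\alpha>1$ it is coNP-complete, even for sparse matrices with small integer entries, and no bounded coalition size suffices.

What remains is an approximate theory with tight rates for each fixed $\alpha$. Coalitions of at most $k$ players leave a worst-case error of order $1/\log k$. Under the assumption of Theorem~\ref{theo:threshold}, polynomial time leaves an error of order $1/\log\log n$. We have not determined how the constants in these rates depend on $\alpha$. It would be interesting to know their behavior as $\alpha$ tends to $1$, where the block structure of Theorem~\ref{theo:Solymosi} takes over.

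\end{document}
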